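# A Minimax Staircase for Misspecified Linear Offline Policy Evaluation with Fewer Transitions than Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy evaluation (OPE) from $n$ transitions with $K$ possibly misspecified linear features. Miyaguchi (2021) proved that, for fixed $K$ and an invertible projected Bellman equation, the error of the linear direct method converges to an inner product of two residuals. We ask how many transitions such a formula needs.

We construct a debiased direct method with the same limiting error and bound its remainder at every $n$. The bound requires mixing data with a common marginal, known moment bounds, and solvable, possibly singular, primal and dual equations. On a class of i.i.d. problems with bounded solutions and weakly correlated noise entries, the minimax remainder has order $\ln(1+\sqrt{K/n})/\ln K$. For $n=K^{\alpha+o(1)}$ we find its limit on this class exactly. Relative to the trivial bound, it is $1$ for $\alpha<1/2$, $1/3$ for $1/2<\alpha<3/4$, $1/5$ for $3/4<\alpha<5/6$, and so on.

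## 1 Introduction

OPE estimates the value $J(\pi)$ of a policy from logged transitions. The linear direct method (DM), also known as LSTDQ, fits a linear model and reports the value under that model. Features are seldom correct, so one would like to know the error without assuming realizability.

Theorem 6 of Miyaguchi (2021), henceforth M21, gives the doubly robust formula

$$\hat J(\pi)-J(\pi)\;\longrightarrow\;-\frac{\langle\mathcal R_B\mathcal R_\chi\rangle_\mu}{1-\gamma},\tag{1}$$

where $\mathcal R_B$ is a Bellman residual and $\mathcal R_\chi$ is a density-ratio residual. That theorem fixes $K$ and assumes invertibility, and its finite-sample form (M21, Theorem 13) needs at least $K^2$ transitions. Sharper analyses of LSTDQ have appeared since (Perdomo et al., 2023; Amortila et al., 2026). However, LSTDQ inverts an empirical matrix that is singular whenever $n<K$.

We show that a debiased estimator extends (1) past this point, and we quantify exactly what is lost as $n$ decreases further. Our contributions are as follows.

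1. Under mixing, a common marginal, moment bounds and solvability, we bound the remainder in (1) at every sample size, with no eigenvalue condition (Theorem 3). In the invertible case, once $n$ is large enough, the same estimator has the linear term found in M21.
2. On the i.i.d. class of Definition 3, this bound is optimal up to a constant factor. In particular, as $K\to\infty$, (1) is attainable uniformly on the class if and only if $n\ge K^{1-o(1)}$ (Theorem 4(i)).
3. On the same class, with $n=K^{\alpha+o(1)}$, we determine the limiting minimax remainder, including its constant, for all $\alpha<1$ other than the jump points $1/2,3/4,5/6,\dots$ (Theorem 4(ii)). It is attained in time linear in the size of the data (Theorem 2).

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses earlier work. The appendices contain the proofs.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle f\rangle_\mu=\int f\,d\mu$. The letter $C$ denotes a universal constant whose value may change.

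### 2.1 Problem Setup

Consider an MDP with discount $\gamma\in(0,1)$, rewards in $[-1,1]$ and mean reward $\bar r$. The target policy $\pi$ and the initial distribution $p_0$ are known. They induce an initial state-action law $p_0^\pi$, a state-action transition operator $P$, and a normalized discounted occupancy $\nu$. The value is $J(\pi)=\langle\bar r\rangle_\nu/(1-\gamma)$.

The data are $n$ transitions $(s_i,a_i,r_i,s_i')$, where $(r_i,s_i')$ follows the MDP given $(s_i,a_i)$. Let $\mu$ be the average law of $(s_i,a_i)$. For a $\nu$-integrable feature map $\phi$ into $\mathbb R^K$, put $\phi_i=\phi(s_i,a_i)$, $\psi_i=\mathbb E_{a'\sim\pi(s_i')}\phi(s_i',a')$, and

$$A_i=\phi_i(\phi_i-\gamma\psi_i)^\top,\qquad b_i=r_i\phi_i,\qquad x_0=\langle\phi\rangle_{p_0^\pi}.$$

Let $A$ and $b$ be the averages of $\mathbb EA_i$ and $\mathbb Eb_i$. Let $D_i=[A_i,b_i]-\mathbb E[A_i,b_i]\in\mathbb R^{K\times(K+1)}$.

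### 2.2 Assumptions

Let $g(h)$ be the supremum of $|\mathbb P(F'\mid F)-\mathbb P(F')|$ over all $i$, events $F$ determined by the first $i$ transitions, and events $F'$ determined by transitions $i+h,\dots,n$.

**Assumption 1 ($G^*$-mixing, as in M21).** $1+2\sum_{h=1}^{n-1}\sqrt{g(h)}\le G^*$ for a known $G^*$.

**Assumption 2 (Moments).** There are known numbers $\Lambda>0$ and $\Lambda^2\le\omega\le v$ such that $\|A\|\le\Lambda$ and, for all $i$ and all matrices $Y$,

$$\mathbb E\langle Y,D_i\rangle^2\le\omega\|Y\|_F^2,\qquad \|\mathbb ED_iD_i^\top\|\le v,\qquad\|\mathbb ED_i^\top D_i\|\le v.$$

The condition $\|\phi\|\le1$ of M21 gives $(\Lambda,\omega,v)=(2,5,5)$. The first inequality always implies the other two with $v=(K+1)\omega$.

To track the dimension, we think of features scaled so that $\Sigma:=\langle\phi\phi^\top\rangle_\mu$ is of order $I$. Suppose, for example, that $(\phi_i,\psi_i,r_i)$ has a second-moment matrix of bounded norm and a bounded Poincaré constant. The Poincaré inequality applied to $\langle Y,[A_i,b_i]\rangle$ then gives $\Lambda,\omega=O(1)$ and $v=O(K)$.

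**Assumption 3 (Solvability).** There are $\theta,u\in\mathbb R^K$ with $A\theta=b$ and $A^\top u=x_0$.

M21 assumes that $\Sigma$ and $I-\gamma F^\sharp$ are invertible, where $F^\sharp$ is the least-squares transition model. This implies Assumption 3, since $A=\Sigma(I-\gamma F^{\sharp\top})$. Assumption 3 itself says exactly that $A\theta=b$ has a solution and that all solutions give the same value $x_0^\top\theta$.

**Assumption 4 (Common marginal).** Every $(s_i,a_i)$ has law $\mu$.

M21 does not need Assumption 4. Proposition 6 gives a weaker bound without it.

### 2.3 The Doubly Robust Term

Put $Q^\sharp=\theta^\top\phi$, $J^\sharp=x_0^\top\theta$ and $\mathcal R_B=\bar r+\gamma PQ^\sharp-Q^\sharp$. The identity of M21 does not depend on invertibility.

**Proposition 1.** Under Assumptions 2 and 3, $J^\sharp-J(\pi)=-\langle\mathcal R_B\rangle_\nu/(1-\gamma)$. If $\nu\ll\mu$, then $\langle\mathcal R_B\rangle_\nu=\langle\mathcal R_B\mathcal R_\chi\rangle_\mu$, where $\mathcal R_\chi=d\nu/d\mu-w$ and $w$ is any linear function of $\phi$.

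The *remainder* of an estimator $\hat J$ is therefore

$$\mathcal E:=\hat J-J(\pi)+\frac{\langle\mathcal R_B\rangle_\nu}{1-\gamma}=\hat J-J^\sharp.$$

Our bounds use the quantities

$$\mathcal N=\|u\|\sqrt{1+\|\theta\|^2},\qquad d=\frac v\omega,\qquad\ell=1+\ln d,\qquad\eta=\frac3\Lambda\sqrt{\frac{G^*v}{n}}.$$

In the example above, we may take $d\asymp K$ and $\eta\asymp\sqrt{G^*K/n}$.

## 3 Main Results

### 3.1 Filtered Direct Estimators

We replace $A^{-1}$ by a polynomial in $A$ and $A^\top$, and estimate each monomial from disjoint parts of the data.

**Definition 1 (Filtered DM).** Let $p$ be an even polynomial of degree $N\le n/2$ with $p(0)=1$, and write $1-p(t)=\sum_{k\ge1}f_kt^{2k}$. If $N=0$, set $\hat J_p=0$.

Otherwise, cut the first $n'=2NL$ transitions into $2N$ consecutive blocks of length $L=\lfloor n/(2N)\rfloor$, with block averages $\bar A_j,\bar b_j$. Compute

$$\sum_kf_k\operatorname*{avg}_{j_1,\dots,j_{2k}\text{ distinct}}x_0^\top\bar A_{j_1}^\top\bar A_{j_2}\bar A_{j_3}^\top\cdots\bar A_{j_{2k-1}}^\top\bar b_{j_{2k}}$$

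once over the $N$ odd blocks and once over the $N$ even blocks. The estimator $\hat J_p$ is the mean of the two values.

Dynamic programming over subsets of blocks evaluates $\hat J_p$ in $O(2^NnK)$ operations.

**Definition 2 (Filters).** For odd $M$, let $S_M$ be the even polynomial of degree $M-1$ given by $S_M(\sin\vartheta)=\sin(M\vartheta)/(M\sin\vartheta)$. Let $\operatorname{odd}(t)$ be the largest odd integer not exceeding $\max\{1,t\}$. The *tuned filter* is

$$p_*(t)=S_M\Big(\frac t{4\Lambda}\Big)^3S_{M'}\Big(\frac t{4\Lambda}\Big)^{\lfloor\ell\rfloor},\qquad M=\operatorname{odd}\Big(\frac{\ell}{256\ln(1+\eta)}\Big),\quad M'=\operatorname{odd}\Big(\frac1{256\eta}\Big).$$

Section B.3 verifies that its degree is at most $n/2$.

### 3.2 Characterization of the OPE Error

Filters of fixed degree are suited to $n\ll K$.

**Theorem 2.** Suppose Assumptions 1–4 hold. Let $m\ge1$, $n\ge4m$ and $p(t)=S_{2m+1}(t/\Lambda)$. For $\delta\in(0,1)$, with probability at least $1-\delta-16m^3G^{*2}/n^2$, the remainder of $\hat J_p$ satisfies

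$$|\mathcal E|\le\frac{\Lambda\|u\|\|\theta\|}{2m+1}+C_m\Lambda\mathcal N\,\frac{\eta+\eta^{2m}}{\sqrt{d\delta}},$$

where $C_m$ depends only on $m$. For independent transitions, $\mathbb E|\mathcal E|$ obeys the same bound with $\delta=1$.

For example, $m=1$ estimates $\frac{4}{3\Lambda^2}x_0^\top A^\top b$. If $\Lambda,\omega,\mathcal N,G^*$ are of constant order and $v=O(K)$, the second term vanishes as soon as $n\gg\sqrt K$.

The tuned filter covers every sample size.

**Theorem 3.** Suppose Assumptions 1–4 hold. Let $\delta\in(0,1)$ and $\delta_n=10^{-3}\min\{1,\sqrt{G^*/n}\}$. Each of the following holds for $\hat J_{p_*}$ with probability at least $1-\delta-\delta_n$.

(a) For every $n\ge1$,
$$|\mathcal E|\le C\Lambda\mathcal N\min\Big\{1,\frac{\ln(1+\eta)}{\ell}\Big\}\Big(1+\frac1{d^{1/4}\sqrt\delta}\Big).$$

(b) If $\rho:=\|A^{-1}\|<\infty$ and $n\ge C\rho^2G^*v$, then $n-n'\le\sqrt n$ and
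$$\Big|\mathcal E-\frac1{n'}\sum_{i\le n'}u^\top(b_i-A_i\theta)\Big|\le\frac{C\mathcal N\rho\,G^*\sqrt{\omega v}}{n\sqrt\delta}.$$

For independent transitions, both bounds hold in expectation with $\delta=1$.

*Proof.* (Sketch) The bias is controlled by $\max|t\,p(t)|$. The fluctuation is a sum of products of independent centered matrices. Each such product has a second moment smaller, by a factor $d$, than the size of its factors suggests. This saving pays for a filter of degree about $\ell/\ln(1+\eta)$. Section B gives the full proofs of Theorems 2 and 3. ∎

The sum in (b) is the linear term in Lemma 16 of M21, computed on the retained transitions. Thus the estimator keeps the first-order behavior of the ordinary DM on invertible problems, without knowing $\rho$.

### 3.3 The Exact Minimax Remainder

**Definition 3.** Fix $\gamma\in(0,1)$ and $0<\beta\le\gamma/5$. For $K\ge8$, let $\mathcal C_K$ consist of the problems with i.i.d. transitions and at most $K$ features that satisfy

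- Assumption 2 with $(\Lambda,\omega,v)=(1,\,3\ln K,\,4K)$, and
- Assumption 3 with $\|u\|\le1$ and $\|\theta\|\le\beta$.

Let $\mathfrak R(n,K)=\inf_{\hat J}\sup_{\mathcal C_K}\mathbb E|\mathcal E|$, where the estimator may use $\phi,\pi,p_0$ and $\mu$.

Since $|J^\sharp|=|u^\top A\theta|\le\beta$, the zero estimator gives the trivial bound $\mathfrak R\le\beta$. Our main theorem identifies how far it can be improved.

**Theorem 4.**

(i) For all $n\ge1$ and $K\ge8$,
$$\frac{\beta}{12}\,\frac{\ln(1+\sqrt{K/n})}{\ln(8K)}\le\mathfrak R(n,K)\le C\,\frac{\ln(1+\sqrt{K/n})}{\ln K}.$$
Hence, as $K\to\infty$, $\mathfrak R\to0$ if and only if $\liminf\ln n/\ln K\ge1$.

(ii) Let $K\to\infty$ and $\ln n/\ln K\to\alpha\in[0,1)$, where $\frac1{2(1-\alpha)}$ is not an integer. Then
$$\mathfrak R(n,K)\longrightarrow\frac{\beta}{2m+1},\qquad m=\Big\lfloor\frac1{2(1-\alpha)}\Big\rfloor.$$

Both lower bounds hold already for finite MDPs with $\Sigma=I$ and $Q^\pi$ linear in $\phi$, where $\mathcal E=\hat J-J(\pi)$.

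| $\alpha$ | $[0,\frac12)$ | $(\frac12,\frac34)$ | $(\frac34,\frac56)$ | $(\frac56,\frac78)$ | $\cdots$ |
|---|---|---|---|---|---|
| $\lim\mathfrak R/\beta$ | $1$ | $1/3$ | $1/5$ | $1/7$ | $\cdots$ |

*Proof.* (Sketch) The upper bounds come from Theorems 2 and 3. For the lower bounds, we hide the sign of $J(\pi)$ in a layered graph of which each transition reveals one noisy edge. Recovering the sign requires a path of $2m+2$ observed edges. With high probability no such path exists when $n\ll K^{1-1/(2m+2)}$. See Section A. ∎

### 3.4 Almost-Sure Convergence and Nonstationary Data

**Corollary 5.** Suppose Assumptions 1–4 hold. Let $\delta\in(0,1)$, let $T$ be the least odd integer with $T\ge8\ln(1/\delta)$, and let $n\ge2T$. Form $2T$ consecutive segments of length $\lfloor n/(2T)\rfloor$, and take the median of the tuned estimators of the odd segments. With probability at least $1-\delta$,

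$$|\mathcal E|\le C\Lambda\mathcal N\min\{1,\ \ln(1+\eta\sqrt T)/\ell\}.$$

If the assumptions hold with the same constants for all $n$, the choice $\delta=n^{-2}$ gives (1) almost surely. The bound is uniform over any set of pairs $(\pi,p_0)$ with common $(\Lambda,\omega,v)$ and bounded $\mathcal N$. This replaces the condition $\sup_\pi\|(I-\gamma F^\sharp)^{-1}\|<\infty$ of M21. As there, the bound is uniform but the exceptional event may depend on the policy.

Without Assumption 4, a standard ridge argument still removes invertibility, though it gives nothing useful for $n\ll K$. Let $\hat A,\hat b$ be the full-sample averages.

**Proposition 6.** Suppose Assumptions 1–3 hold, and let $\lambda=\sqrt{2G^*v/n}$. Then $\hat J=x_0^\top(\hat A^\top\hat A+\lambda^2I)^{-1}\hat A^\top\hat b$ satisfies $\mathbb E|\mathcal E|\le3\lambda\mathcal N$.

## 4 Related Work

**Linear OPE.** Duan and Wang (2020) analyze the DM under completeness, and Perdomo et al. (2023) under realizability and invertibility. Amortila et al. (2026) introduce the feature-dynamics coverage, which equals $(1-\gamma)^2u^\top\Sigma u$. For realizable i.i.d. problems, they prove a dimension-free leading term after a burn-in that depends on $K$ and $\|A^{-1}\|$. They also prove a $\sqrt{K/n}$ bound in terms of the empirical coverage, which is infinite for $n<K$. Li and Jiang (2026) give data-dependent dimension-free bounds for finite horizons.

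Assumption 3 is a finite-dimensional form of the identification conditions studied by Bennett et al. (2022). Proposition 6 is in the spirit of Pires and Szepesvári (2012).

**Estimation from few samples.** The closest work in method is that of Kong and Valiant (2018). They estimate explained variance in regression from $o(K)$ samples by combining polynomial approximation with unbiased moment estimates, and they prove lower bounds. Kong et al. (2020) apply the idea to contextual bandits. We borrow this strategy, which is related to that of Cai and Low (2011).

Those works treat covariance matrices and independent data. We treat the nonsymmetric Bellman matrix under mixing, with one bound for all $n$, and obtain the exact limiting risk. We are not aware of an earlier result of the form of Theorem 4.

Theorem 3(b) follows the pattern of higher-order debiasing (Liu et al., 2017; Lin et al., 2024; Chang and Kuchibhotla, 2026).

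**Other ingredients.** The constants $1/(2m+1)$ and path-shaped extremal matrices are classical in the oracle complexity of linear equations (Nemirovsky, 1992). The use of $\omega/v$ to suppress cross terms is inspired by Bandeira et al. (2023). The lower bound uses information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020).

## 5 Conclusion

On the class $\mathcal C_K$, the doubly robust error formula of M21 can be attained from $K^{1-o(1)}$ transitions. With polynomially fewer transitions, the unavoidable remainder is given by an explicit staircase.

**Limitations.** The results concern a modified DM, and the sharp bounds need a common marginal and known moment bounds. The gain over $\sqrt{K/n}$ requires $v/\omega$ to be large, which fails for some feature maps. The tuned filter can be exponentially expensive when $n\gg K$. The hard instances may have singular $A$ and do not satisfy $\nu\ll\mu$, so better rates may be possible under conditioning or concentrability. We do not identify the limit at the jump points.

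## A Proof of Theorem 4

Both lower bounds follow from one lemma.

**Lemma 7.** For every $\sigma\in(0,1]$ and every integer $m\ge0$ with $2(m+1)\le3\ln K$,

$$\mathfrak R(n,K)\ge\frac{\sigma\beta}{2m+1}\Big(1-\sqrt{2K\,(2n\sigma^2/K)^{2m+2}}\Big).$$

*Proof of Theorem 4.* On $\mathcal C_K$ we have $G^*=1$, $\mathcal N\le2$, $\eta=6\sqrt{K/n}$, $d=4K/(3\ln K)$ and $\ell\ge\frac12\ln K$.

(i) The upper bound is Theorem 3(a). For the lower bound, take

$$\lambda=1+\max\{0,\ln(K/n)\},\qquad\sigma=\tfrac13\min\{1,\sqrt{K/n}\},\qquad m+1=\Big\lceil\frac{\ln(8K)}{2\lambda}\Big\rceil.$$

Then $2(m+1)\le\ln(8K)+2\le3\ln K$. Since $2n\sigma^2/K\le e^{-\lambda}$, the bracket in Lemma 7 is at least $1/2$. Since $\lambda\le\ln(8K)$, we have $2m+1\le2\ln(8K)/\lambda$. Finally, $3\sigma\lambda\ge\ln(1+\sqrt{K/n})$, and the claim follows.

(ii) By the choice of $m$, we have $2m(1-\alpha)<1<(2m+2)(1-\alpha)$. The second inequality and Lemma 7 with $\sigma=1$ give $\liminf\mathfrak R\ge\beta/(2m+1)$.

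For $m=0$, the zero estimator matches this bound. For $m\ge1$, Theorem 2 matches it, because the first inequality gives

$$(\eta+\eta^{2m})/\sqrt d=K^{m(1-\alpha)-1/2+o(1)}\to0.\qquad∎$$

*Proof of Lemma 7.* Put $M=2m+1$, $k=\lfloor K/(m+1)\rfloor$ and $K'=(m+1)k\ge K/2$.

**A small linear system.** For $0\le l\le m$, let $\kappa_l=\kappa_l'=2$, except that $\kappa_0=\kappa_m'=1$. Let $W$ be the $(m+1)\times(m+1)$ matrix whose nonzero entries are

$$W_{l,l}=(\kappa'_l\kappa_l)^{-1/2},\qquad W_{l,l+1}=-(\kappa'_l\kappa_{l+1})^{-1/2}.$$

Row $l$ has $\kappa'_l$ nonzero entries and column $l$ has $\kappa_l$, so $\|W\|\le1$ by Cauchy–Schwarz. The unit vectors with entries $\bar\theta_l=\sqrt{\kappa_l/M}$ and $\bar u_l=\sqrt{\kappa'_l/M}$ satisfy

$$W\bar\theta=e_m/\sqrt M,\qquad W^\top\bar u=e_0/\sqrt M.$$

**Hidden signs.** Split $\{1,\dots,K'\}$ into layers $V_0,\dots,V_m$ of size $k$. Draw row signs $y_i$ and column signs $z_j$ independently and uniformly, except that all $z_j$ with $j\in V_0$ equal one uniform sign $z_*$.

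Let $\mathbf y_l$ and $\mathbf z_l$ be the restrictions of $y/\sqrt k$ and $z/\sqrt k$ to $V_l$, extended by zero. Set

$$A=\sigma\sum_{l,l'}W_{ll'}\mathbf y_l\mathbf z_{l'}^\top,\qquad\theta=\beta\sum_l\bar\theta_l\mathbf z_l,\qquad u=z_*\sum_l\bar u_l\mathbf y_l.$$

Then $\|A\|\le1$, $\|\theta\|=\beta$ and $\|u\|=1$. Moreover,

$$b:=A\theta=\frac{\sigma\beta\,\mathbf y_m}{\sqrt M},\qquad x_0:=A^\top u=\frac{\sigma\mathbf 1_{V_0}}{\sqrt{kM}},\qquad x_0^\top\theta=\frac{\sigma\beta z_*}{M}.$$

**The MDP.** There is one action. The law $\mu$ is uniform on states $i=1,\dots,K'$ with features $\phi(i)=\sqrt{K'}e_i$, so $\Sigma=I$. From $i\in V_l$, choose $l'\in\{l,l+1\}$ uniformly.

- If $l'\le m$, draw $j$ uniformly from $V_{l'}$ and a sign $\varepsilon$ with mean $\sigma W_{ll'}y_iz_j$. Set $r=0$ and $c=2\sqrt{K'}\,\varepsilon e_j$.
- If $l'=m+1$, draw a sign $\varepsilon$ with mean $\sigma y_i$. Set $r=2\beta\sqrt{(m+1)/M}\,\varepsilon$ and $c=0$.

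The next state is a leaf $(i,c)$ with feature $(\phi(i)-c)/\gamma$. A leaf pays $\theta^\top\phi(\text{leaf})$ and moves to an absorbing state with zero feature and zero reward. Since $\sqrt{K'}|\theta_j|\le\sqrt2\beta$, leaf rewards are at most $3\sqrt2\beta/\gamma\le1$ in absolute value. They never appear in the data.

The initial law puts mass $\sigma/\sqrt{kMK'}$ on each state of $V_0$ and the rest on the absorbing state. This realizes $x_0$. None of $\phi,p_0,\mu$ depends on the hidden signs.

By construction, $\mathbb E[c\mid i]=\sqrt{K'}A^\top e_i$ and $\mathbb E[r\mid i]=\sqrt{K'}e_i^\top b$. Hence the population moments are $A$ and $b$, and $\theta^\top\phi$ solves the Bellman equation at every state. Therefore $J(\pi)=J^\sharp=\sigma\beta z_*/M$.

The matrix $X=\phi(i)(c^\top,r)$ observed in one transition has one nonzero entry, of size at most $2K'$.

- Each row, and each of the first $K'$ columns, contains that entry with probability at most $1/K'$.
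- Each position in those columns is used with probability at most $1/(2kK')$.
- An entry in the last column has size at most $\sqrt{K'}$.

It follows that $\mathbb EXX^\top\preceq4K'I$, $\mathbb EX^\top X\preceq4K'I$ and $\mathbb E\langle Y,X\rangle^2\le2(m+1)\|Y\|_F^2$. Centering only decreases these moments, so the problem lies in $\mathcal C_K$.

**Information about $z_*$.** Form a graph whose vertices are the rows, the columns, and a root with sign $+1$. Each transition gives one edge, from row $i$ to column $j$ or to the root. The edge locations are independent of the signs, and we condition on them. The observation $\varepsilon$ is then the product of the two endpoint signs, passed through a binary symmetric channel with a known correlation of absolute value at most $\sigma$.

We use the strong data-processing inequality for this channel (Ahlswede and Gács, 1976): if $\zeta\to\xi\to\varepsilon$ is a Markov chain with $\xi$ the channel input, then $I(\zeta;\varepsilon)\le\sigma^2I(\zeta;\xi)$ for every input law. The right side is the information obtained when $\xi$ is revealed with probability $\sigma^2$ and erased otherwise.

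Apply this conditionally on all other observations, one edge at a time. We may thus replace every observation by its erasure version without decreasing the information about $z_*$.

If no column in $V_0$ is joined to the root by revealed edges, flip all signs in the components that meet those columns. This flips $z_*$ and preserves the observations. Hence

$$I(z_*;\text{data})\le(\ln2)\,\mathbb P(\text{a column in }V_0\text{ is joined to the root}).$$

Place column layer $l$ at height $2l$, row layer $l$ at height $2l+1$, and the root at height $2m+2$. Each edge changes the height by one. The first $2m+2$ edges of a shortest connecting path therefore come from distinct transitions, and each starts at a non-root vertex.

A given transition is revealed and touches a given non-root vertex with probability at most $\sigma^2/K'$. A union bound over the starting column and the transitions bounds the connection probability by $k(n\sigma^2/K')^{2m+2}$.

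Let $\mathrm{TV}$ be the total variation distance between the laws of the data given $z_*=\pm1$. Pinsker's inequality gives

$$\mathrm{TV}^2\le2I(z_*;\text{data})\le2K(2n\sigma^2/K)^{2m+2}.$$

The Bayes risk for estimating $\sigma\beta z_*/M$ in absolute loss is at least $(\sigma\beta/M)(1-\mathrm{TV})$. ∎

## B Proof of Theorems 2 and 3

Dividing $A_i,b_i,x_0$ by $4\Lambda$ divides $\hat J_p$ and $J^\sharp$ by $4\Lambda$, and leaves $u,\theta,d,\eta$ unchanged. We therefore assume $\Lambda=1/4$. If $N=0$, then $|\mathcal E|\le\mathcal N/4$. Suppose from now on that $N>0$.

### B.1 Reduction and Expansion

We use two standard facts about mixing.

1. Square-integrable functions of the past and of the future at lag $h$ have correlation at most $2\sqrt{g(h)}$ (Bradley, 2005, Eq. (1.13)). Hence $\mathbb V[\sum_iY_i]\le2G^*\sum_i\mathbb V[Y_i]$ when $Y_i$ is a function of transition $i$.
2. The joint law of $N$ blocks separated by lag at least $h$ is within total variation $(N-1)g(h)$ of the product of their laws (Yu, 1994, Corollary 2.7). It follows by induction from the definition of $g$.

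Since $g$ is nonincreasing, $g(h)\le G^{*2}/(4h^2)$. As $L+1>n/(2N)$, we may treat the blocks of each parity as independent, at a total cost in probability of at most

$$2N^3G^{*2}/n^2.\tag{2}$$

We prove $L^2$ bounds for one parity under independence. Chebyshev's inequality, applied to each parity, then gives the stated results.

Define
$$H=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad u^\circ=(u,0),\qquad\theta^\circ=(0,\theta),$$
and put $x=Hu^\circ=(0,x_0)$ and $y=H\theta^\circ=(b,0)$. Let $H+\Delta_i$ and $y+\xi_i$ be the same objects built from block $i$. By Assumption 4, $\Delta_i$ and $\xi_i$ are centered.

With $f(t)=(1-p(t))/t$, the statistic for one parity is the U-statistic that estimates $x^\top f(H)y$ monomial by monomial. Its bias satisfies

$$|x^\top f(H)y-J^\sharp|=|u^{\circ\top}Hp(H)\theta^\circ|\le\|u\|\|\theta\|\max_{t\in\operatorname{spec}H}|t\,p(t)|.\tag{3}$$

For a function $c$ of $j$ blocks, let $U(c)$ be its average over ordered tuples of distinct blocks. Let $R_\zeta=(\zeta I-H)^{-1}$ and

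$$c_{j,\zeta}=x^\top R_\zeta\Delta_1R_\zeta\cdots\Delta_{j-1}R_\zeta\,(\Delta_jR_\zeta y+\xi_j).$$

Expand each factor of the statistic into its mean and its centered part. The terms with exactly $j\ge1$ centered factors sum to

$$U_j=\frac1{2\pi i}\oint f(\zeta)\,U(c_{j,\zeta})\,d\zeta=-\frac1{2\pi i}\oint\frac{p(\zeta)}{\zeta}\,U(c_{j,\zeta})\,d\zeta,\tag{4}$$

for any contour enclosing $0$ and $\operatorname{spec}H$. The first equality is checked on monomials, by inserting $R_\zeta=\sum_aH^a\zeta^{-a-1}$ on a large circle. The second holds because $c_{j,\zeta}/\zeta=O(|\zeta|^{-2})$ at infinity.

We next write $c_{j,\zeta}$ in the form required by Lemma 8 below. Let $\tilde\Delta_i$ be the symmetric dilation of the average of the matrices $D$ over block $i$. It has size $2K+1$. If $\Pi$ deletes the last coordinate, then

$$\Delta_i=\Pi\tilde\Delta_i\Pi^\top,\qquad\Delta_iR_\zeta y+\xi_i=\Pi\tilde\Delta_i(R_\zeta y,1).$$

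Thus $c_{j,\zeta}$ is a chain of length $j$ in the $\tilde\Delta_i$.

Suppose $\operatorname{dist}(\zeta,\operatorname{spec}H)\ge\varrho$. Then $\|R_\zeta\|\le1/\varrho$ and $\|R_\zeta H\|\le1+|\zeta|/\varrho$. So the chain has weight at most $\mathcal N(1+|\zeta|/\varrho)^2\varrho^{1-j}$.

By the first mixing fact, Lemma 8 applies with $V=4G^*v/L$. Since $NL\ge n/4$, we have $9V/N\le\eta^2$. Writing $\tau_j=\sqrt{1+j/\ell}$, we obtain

$$\|U(c_{j,\zeta})\|_{L^2}\le\frac{3\mathcal N}{\sqrt d}\Big(1+\frac{|\zeta|}\varrho\Big)^2\varrho^{1-j}(\eta\tau_j)^j.\tag{5}$$

### B.2 Proof of Theorem 2

Here $N=2m$, so (2) equals $16m^3G^{*2}/n^2$. Since $|tS_{2m+1}(t)|\le1/(2m+1)$ on $[-1,1]$, (3) gives the first term.

Take the unit circle in (4) and $\varrho=3/4$ in (5). This yields $\|U_j\|_{L^2}\le C_m\mathcal N\eta^j/\sqrt d$. Summing over $j\le2m$ gives the second term. ∎

### B.3 Proof of Theorem 3

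**The degree.** We have $\operatorname{odd}(t)\ge t/3$ and $M'\le M$. If $M=1$, then $N=0$ and $\ln(1+\eta)/\ell>1/768$, so (a) holds. Assume $M\ge3$.

Let $q=\lfloor\ell\rfloor$ if $M'>1$, and $q=0$ otherwise. Then

$$N\le6M,\qquad(3M+qM')\ln(1+\eta)\le\frac\ell{64},\qquad\frac1M\le\frac{768\ln(1+\eta)}\ell.\tag{6}$$

From $\Lambda^2\le\omega$ we get $\eta\ge\sqrt{G^*/n}\,e^{\ell/2}$. Concavity of the logarithm gives $\ln(1+\eta)\ge\min\{1,\sqrt{G^*/n}\}\,\ell/2$. Hence $3\le M\le\sqrt{n/G^*}/128$. It follows that $2N\le\sqrt n$ and that (2) is at most $\delta_n$.

**Part (a).** By (3) and Lemma 9, the bias is at most $\mathcal N/M$.

For $U_j$, integrate over the curve at distance $\varrho_j=4\eta\tau_j$ from $[-\frac14,\frac14]$. On this curve, $|\zeta|\ge\varrho_j$ and $\oint|\zeta|^{-2}|d\zeta|\le C/\varrho_j$.

Bernoulli's inequality gives $1+4\varrho_j\le(1+\eta)^{16\tau_j}$. Together with Lemma 9, (6) and $\tau_j\le1+j/(2\ell)$, this shows

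$$|p_*(\zeta)|\le e^{\ell/4+j/8}\,(M|\zeta|)^{-3}\min\{1,(M'|\zeta|)^{-q}\}.\tag{7}$$

Insert (5) and (7) in (4), and use $M\varrho_j\ge1/192$:

$$\|U_j\|_{L^2}\le\frac{C\mathcal N}{\sqrt d}\,\frac{4^{-j}e^{\ell/4+j/8}}{M^3\varrho_j^2}\le\frac{C\mathcal N}{\sqrt d}\,\frac{2^{-j}e^{\ell/4}}{M}.\tag{8}$$

The sum over $j$ is at most $C\mathcal Nd^{-1/4}/M$. Together with (6), this proves (a).

**Part (b).** Put $t=\eta\rho$. The sample-size condition lets us assume $t\le10^{-4}$. Since $\rho\ge4$, we have $M'>1$ and $1/M\le1/M'\le768\eta$. The claimed bound has order $\mathcal N\eta t/\sqrt d$.

The spectrum of $H$ lies in the two intervals $1/\rho\le|\lambda|\le1/4$. For $|\zeta|\ge1/(2\rho)$,

$$(M'|\zeta|)^{-q}\le(1536\,t)^q\le Cte^{-\ell}.\tag{9}$$

By (3), the bias is therefore at most $C\mathcal N\eta t/d$.

First consider $j$ with $8t\tau_j>1$. Then $j\ge\ell/t$. By (8), these terms contribute in total at most

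$$C\mathcal N\eta\,d^{-1/2}\,e^{\ell/4}\,2^{-\ell/t}\le C\mathcal N\eta t/\sqrt d.$$

For the other $j$, we have $\varrho_j\le1/(2\rho)$. Deform the contour into a small circle around $0$ and the two curves at distance $\varrho_j$ from the two intervals. The argument for (8) applies on those curves and gains the factor (9). Their total contribution is at most $C\mathcal N\eta t/\sqrt d$.

The small circle contributes $-U(c_{j,0})$, where $R_0x=-u^\circ$ and $R_0y=-\theta^\circ$. For $j=1$, this is the average of $u^\top(\bar b_i-\bar A_i\theta)$ over the blocks of the parity. Averaging the two parities gives the linear term in (b).

For $j\ge2$, the chain $c_{j,0}$ has weight at most $\mathcal N\rho^{j-1}$. Lemma 8 and $t\tau_j\le1/8$ give

$$\|U(c_{j,0})\|_{L^2}\le\frac{3\mathcal N(t\tau_j)^j}{\rho\sqrt d}\le\frac{3\mathcal N\eta t}{\sqrt d}\,(1+j)\,8^{2-j}.$$

Summing over $j\ge2$ and undoing the scaling completes the proof. ∎

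## C Individual Bounds

### C.1 Second Moments of Matrix Chains

A *chain of length $j$* is a function $c(X_1,\dots,X_j)=y_0^\top X_1R_1X_2\cdots R_{j-1}X_jy_1$, with deterministic complex vectors $y_0,y_1$ and matrices $R_i$. Its *weight* is $|c|=\|y_0\|\|y_1\|\prod_i\|R_i\|$.

**Lemma 8.** Let $d\ge1$ and $\ell=1+\ln d$. Let $X_1,\dots,X_N$ be independent centered real symmetric matrices such that

$$\|\mathbb EX_i^2\|\le V,\qquad\mathbb E\langle Y,X_i\rangle^2\le(V/d)\|Y\|_F^2\quad\text{for all }Y.$$

Then every chain of length $j\le N$ satisfies

$$\mathbb E|U(c)|^2\le\frac{8|c|^2}{d}\Big(\frac{9V(1+j/\ell)}{N}\Big)^j.$$

*Proof.* Normalize all deterministic factors to norm one. The hypotheses extend to complex test vectors and matrices by separating real and imaginary parts.

Two tuples are uncorrelated unless they use the same set of indices. After relabeling, we must bound

$$E_\sigma=\big|\mathbb E\,c(X_1,\dots,X_j)\,\overline{c(X_{\sigma_1},\dots,X_{\sigma_j})}\big|$$

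for each permutation $\sigma$. For the identity, condition on $X_2,\dots,X_j$ and use the second hypothesis. Then use the first hypothesis $j-1$ times. This gives $E_\sigma\le V^j/d$.

For general $\sigma$, let $k$ be the number of interior local maxima of the sequence $(0,\sigma_1,\dots,\sigma_j,j+1)$. There are also $k$ interior local minima, and $k=0$ only for the identity. We claim that

$$E_\sigma\le V^jd^{-k}.\tag{10}$$

By independence, the expectation is a contraction of the four-index tensors $\mathbb E[X_i\otimes X_i]$. Each tensor has two indices in each chain, and indices are linked through matrices of norm at most one.

Put the two left boundary vectors at position $0$ and the two right ones at position $j+1$. Contract in the order $0,1,\dots,j+1$. At step $i$, call an index *incoming* if it is linked to an earlier position. The Euclidean norm of the partial contraction is multiplied by at most the operator norm of tensor $i$, viewed as a map from its incoming indices to its other indices.

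The first chain always supplies exactly one incoming index. There are three cases for the second chain, and the symmetry of $X=X_i$ makes orientations irrelevant.

- *One incoming index.* The map is $Y\mapsto\mathbb E[XYX]$. Its norm is at most $V$, because
$$|\mathbb E\langle XY',YX\rangle|\le(\mathbb E\|XY'\|_F^2)^{1/2}(\mathbb E\|YX\|_F^2)^{1/2}\le V\|Y'\|_F\|Y\|_F.$$
- *No incoming index, which happens at a local minimum.* The map is $y\mapsto\mathbb E[(Xy)\otimes X]$. For matrices $Y_a$ with $\sum_a\|Y_a\|_F^2=1$,
$$\Big|\mathbb E\sum_a(Xy)_a\langle Y_a,X\rangle\Big|\le(\mathbb E\|Xy\|^2)^{1/2}\Big(\sum_a\mathbb E|\langle Y_a,X\rangle|^2\Big)^{1/2}\le\frac{V\|y\|}{\sqrt d}.$$
- *Two incoming indices, which happens at a local maximum.* The map is the transpose of the previous one, so its norm is also at most $V/\sqrt d$.

Multiplying these bounds proves (10).

A permutation with $k$ maxima splits into $2k+1$ possibly empty runs that alternately increase and decrease. Assigning each value to its run determines the permutation, so there are at most $(2k+1)^j$ of them.

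If $\ell>3$, then $\ln d\ge\max\{2,2\ell/3\}$. Consequently, for all $k\ge0$,

$$(2k+3)\,d^{-k/(2j)}\le3+\frac{4j}{e\ln d}\le3(1+j/\ell).$$

Therefore

$$V^{-j}\sum_\sigma E_\sigma\le\frac1d\Big(1+\sum_{k\ge0}(2k+3)^jd^{-k}\Big)\le\frac3d\big(3(1+j/\ell)\big)^j.$$

If $\ell\le3$, then $d\le8$, and the left side is at most $j!\le(8/d)(3j/\ell)^j$.

In both cases, divide by the number of tuples, which is $N!/(N-j)!\ge(N/e)^j$, and use $3e\le9$. ∎

### C.2 Growth of the Filters

**Lemma 9.** If $M$ is odd, $\varrho\ge0$ and $\operatorname{dist}(\zeta,[-\frac14,\frac14])\le\varrho$, then

$$|S_M(\zeta)|\le(1+4\varrho)^M\min\{1,(M|\zeta|)^{-1}\}.$$

*Proof.* Write $\zeta=\sin(a+ib)$ with $a,b$ real. The value $S_M(\zeta)$ is the average of $e^{i(M-1-2k)(a+ib)}$ over $0\le k<M$, and $|\sin M(a+ib)|\le e^{M|b|}$. It therefore suffices to show $e^{|b|}\le1+4\varrho$.

If $\varrho\ge1/4$, then $|\sinh b|\le|\zeta|\le2\varrho$. Otherwise $|\sin a|\le|\operatorname{Re}\zeta|\le1/2$, so $|\sinh b|=|\operatorname{Im}\zeta|/|\cos a|\le2\varrho$. Finally, $e^{|b|}\le1+2|\sinh b|$. ∎

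## D Proofs of the Remaining Statements

### D.1 Proposition 1

The identity $\nu=(1-\gamma)p_0^\pi+\gamma\nu P$ gives $\langle Q^\sharp-\gamma PQ^\sharp\rangle_\nu=(1-\gamma)J^\sharp$. Hence $\langle\mathcal R_B\rangle_\nu=(1-\gamma)(J(\pi)-J^\sharp)$. The second claim follows from $\langle\phi\mathcal R_B\rangle_\mu=b-A\theta=0$. ∎

### D.2 Corollary 5

Each segment has length $n_1\ge n/(4T)$, so its value of $\eta$ is at most $2\eta\sqrt T$. If its filter has degree zero, the bound is deterministic.

Otherwise, Section B.3 gives $n_1\ge384^2G^*$, and so $g(n_1+1)\le1/100$. Apply Theorem 3(a) with confidence parameter $1/5$. Conditionally on which earlier odd segments failed, each odd segment fails with probability at most $1/5+10^{-3}+1/100<1/4$.

The number of failures is thus dominated by a binomial variable with parameters $T$ and $1/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-T/8}\le\delta$. ∎

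### D.3 Proposition 6

Put $S=(\hat A^\top\hat A+\lambda^2I)^{-1}$, $e=\hat b-\hat A\theta$ and $e'=x_0-\hat A^\top u$. Then

$$\mathcal E=(\hat A^\top u+e')^\top(S\hat A^\top e-\lambda^2S\theta).$$

We have $\|\hat AS\hat A^\top\|\le1$, $\|\hat AS\|\le1/(2\lambda)$ and $\|\lambda^2S\|\le1$. Therefore

$$|\mathcal E|\le\|u\|\|e\|+\frac\lambda2\|u\|\|\theta\|+\frac{\|e'\|\|e\|}{2\lambda}+\|e'\|\|\theta\|.$$

The variance bound in Section B.1 gives $\mathbb E\|e\|^2\le\lambda^2(1+\|\theta\|^2)$ and $\mathbb E\|e'\|^2\le\lambda^2\|u\|^2$. Taking expectations and applying Cauchy–Schwarz yields $\mathbb E|\mathcal E|\le3\lambda\mathcal N$. ∎
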